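# Exact word and context embeddings of Riemannian manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Log co-occurrences of a diffusion on a manifold converge to squared geodesic distances, and word embedding algorithms factor them into word vectors and context vectors. When the two sets of vectors coincide, only Euclidean metrics can be reproduced. We ask which metrics can be reproduced when they differ in finitely many dimensions. First, some curved metrics can. One untied dimension suffices for the cones over projective spaces, and up to a Euclidean factor these are the only curved examples with one untied dimension. Second, finitely many untied dimensions force the total dimension to be finite, and force a surface to be flat. Third, the only complete manifold that can be reproduced is Euclidean space. On every other complete Riemannian manifold, classical multidimensional scaling has unboundedly many positive and unboundedly many negative eigenvalues.

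## 1 Introduction

Word embedding methods such as `GloVe` and `word2vec` assign two vectors to each word, one for the word and one for its role as a context. Inner products between the two approximate log co-occurrence counts [14]. Hashimoto, Alvarez-Melis and Jaakkola [12] interpret this factorization as *metric recovery*. For a Euclidean semantic space they show that the true coordinates are optimal, and that the context vectors are then redundant. For a manifold they use Varadhan's formula to relate log co-occurrences to squared geodesic distances. The second set of vectors makes indefinite inner products available, so it is natural to ask whether it allows an embedding to reproduce a curved metric.

Several lines of work bear on this question. Schoenberg's criterion [19] characterizes the metrics whose multidimensional scaling (MDS) matrices have no negative eigenvalues, and a manifold with this property is flat [9]. Balov [3] showed that the squared distance has infinite rank on the round sphere. MDS spectra have since been analyzed on circles, spheres and other compact symmetric spaces [1, 15, 16]. Closest to our question, Kroshnin, Ma and Stepanov [13] studied the limiting numbers of positive and negative eigenvalues for metric measure spaces and related them to pseudo-Euclidean embeddings. To our knowledge, the manifolds with a finite, nonzero number of negative eigenvalues have not been determined, even among complete manifolds.

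This paper makes three contributions. First, we exhibit curved semantic spaces with exact embeddings, and classify those in which word and context vectors differ in a single dimension. Second, we show that a bound on the number of eigenvalues of either sign bounds the rank and makes the manifold algebraic. This rules out curved surfaces. Third, we prove that a complete manifold with such a bound is Euclidean, with no assumption on curvature, symmetry or topology.

## 2 Context vectors and the signature of a semantic space

Throughout, $(M,g)$ is a smooth connected Riemannian manifold without boundary, of dimension $d$, with distance $\rho$. For a vocabulary $x_1,\dots,x_n\in M$ we consider co-occurrences $C^t_{ij}$ which satisfy, for some offsets $a^t_i$ and $b^t_j$,

$$t\log C^t_{ij}+a_i^t+b_j^t\to-\tfrac12\rho(x_i,x_j)^2\qquad(t\to0).\tag{1}$$

Varadhan's formula [20] gives (1) for the transition densities of Brownian motion on a complete manifold. It is the limit on which the manifold analysis of [12] rests.

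An embedding fits $\log C^t_{ij}$ by $u_i\cdot v_j+\hat a_i+\hat b_j$, where all parameters may depend on $t$. We call it *exact* if the error is $o(1/t)$ for all $i,j$, including $i=j$. It has $k$ *untied dimensions* if the differences $u_i-v_i$ span a space of dimension at most $k$.

**Definition 1** (Signature). *Let $J=I-\mathbf 1\mathbf 1^T/n$ and $B=-\frac12J(\rho(x_i,x_j)^2)J$. For $U\subset M$, let $s_+(U)$ and $s_-(U)$ be the suprema, over finite vocabularies in $U$, of the numbers of positive and negative eigenvalues of $B$. Put $q(U)=\min(s_+(U),s_-(U))$.*

**Lemma 2.** *Every finite vocabulary in $U$ has an exact embedding with $k$ untied dimensions if and only if $s_-(U)\le k$. Every finite vocabulary in $U$ has an exact embedding in $\mathbb R^D$ if and only if $s_+(U)+s_-(U)\le D$.*

*Proof.* For an exact embedding, $tJ(u_i\cdot v_j)J\to B$. These matrices have rank at most $D$. Their quadratic forms are nonnegative on the subspace $\{c:\sum_i(Jc)_i(u_i-v_i)=0\}$, which has codimension at most $k$. Both properties pass to the limit. Conversely, write $B_{ij}=\psi_i^TS\psi_j$ with $S$ a diagonal sign matrix of size $\operatorname{rank}B$. Take $u_i=\psi_i/\sqrt t$ and $v_i=Su_i$, and absorb the row and column terms in the biases. □

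## 3 Curved semantic spaces with exact embeddings

### 3.1 Cones over projective spaces

Let $\mathbb K$ be the real numbers, the complex numbers or the quaternions with $m\ge2$, or the octonions with $m=2$. The projective space $\mathbb{KP}^m$ consists of the rank one projectors among Hermitian matrices of size $m+1$. Scale its standard metric to have diameter $\pi$. Projectors $P,P'$ at distance $\vartheta$ then satisfy $\operatorname{Re}\operatorname{tr}PP'=\cos^2(\vartheta/2)$, and the smallest sectional curvature is $1/4$.

Let $\mathcal C(\mathbb{KP}^m)=\{rP:r>0\}$ carry the cone metric $dr^2+r^2g_{\mathbb{KP}^m}$. It is not flat, since it has planes of curvature $-3/(4r^2)$.

**Lemma 3.** *On $\mathcal C(\mathbb{KP}^m)$ we have $\rho(A,A')^2=Q(A-A')$, where $Q(A)=2\operatorname{tr}A^2-(\operatorname{tr}A)^2$. This quadratic form is nondegenerate and has exactly one negative direction.*

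*Proof.* The law of cosines in a cone gives

$$\rho(rP,r'P')^2=r^2+r'^2-2rr'(2\operatorname{Re}\operatorname{tr}PP'-1)=Q(rP-r'P').$$

The form is positive on traceless matrices. These are orthogonal to $I$, and $Q(I)=1-m^2<0$. □

The same expression is known in phase retrieval as the squared trace distance between rank one matrices [2].

### 3.2 A nearest neighbor example

The diffusion that [12] associates with a nearest neighbor graph has local scale $\bar\sigma\propto p^{-1/d}$, where $p$ is the density of words. Its Riemannian metric is $\bar\sigma^{-2}|dx|^2$. Take $d\ge3$ and $p(x)\propto|x|^d$ on a region of $\mathbb R^d$ away from the origin. Up to a constant the metric is $|x|^2|dx|^2$, and $x\mapsto xx^T/2$ is a local isometry into $\mathcal C(\mathbb{RP}^{d-1})$. For nearby words,

$$\rho(x,y)^2=\tfrac14|x-y|^2\,|x+y|^2 .$$

On a small ball, no number of tied dimensions reproduces this metric. With one untied dimension, a total of $d(d+1)/2$ dimensions reproduces it exactly.

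## 4 Metric recovery with finitely many untied dimensions

Call an open set $U\subset M$ *convex* if any two of its points are joined by a geodesic in $U$, every geodesic in $U$ is minimizing, and $\rho^2$ is smooth on $U\times U$. Small balls are convex.

**(1) Tied dimensions cannot help indefinitely:** A bound on $s_-$ places no evident limit on $s_+$. For manifolds, however, it does.

**Theorem 4** (Finite rank). *If $U$ is convex and $q=q(U)<\infty$, then*

$$s_+(U)+s_-(U)\le\binom{d+2^q}{d}-1 .$$

The proof shows that geodesics are algebraic curves of degree at most $2^q$ (Theorem S1.1).

**(2) Complete manifolds:** The cones of Section 3 are incomplete because their vertex is missing. Our main result shows that some incompleteness is unavoidable.

**Theorem 5** (Rigidity). *Let $M$ be complete. If every point has a neighborhood $U$ with $q(U)<\infty$, then $M$ is flat. If $q(M)<\infty$, then $M$ is isometric to $\mathbb R^d$.*

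*Proof.* Sketch: Busemann functions embed the universal cover in a finite dimensional normed space, as a semialgebraic solution of an elliptic system. Induction on $d$ gives quadratic decay of curvature. The link of the cone at infinity is then a sphere whose injectivity radius and diameter both equal $\pi$, so it is round. A volume identity carries flatness from infinity to the whole manifold. Section S2 gives the full proof. □

The volume argument adapts a projection of Burago and Ivanov [7]. Finite dimensional spaces of Busemann functions were used for harmonic manifolds by Ranjan and Shah [17].

**Corollary 6.** *Let $M$ be complete and not isometric to $\mathbb R^d$, and draw words independently from a distribution with full support. Almost surely, the numbers of positive and of negative eigenvalues of $B$ both tend to infinity. So does the number of untied dimensions needed for an exact embedding.*

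*Proof.* Neither count decreases when words are added or slightly moved, and the sample is almost surely dense. Apply Theorem 5 and the proof of Lemma 2. □

**(3) Incomplete manifolds:** Without completeness, we can give a full answer for one untied dimension and for surfaces.

**Theorem 7** (One untied dimension). *A convex set $U$ has $s_-(U)\le1$ if and only if it is isometric, as a metric space, to an open subset of $\mathbb R^d$ or of some $\mathbb R^k\times\mathcal C(\mathbb{KP}^m)$ with $k\ge0$.*

**Theorem 8** (Surfaces). *If $d=2$, $U$ is convex and $q(U)<\infty$, then $U$ is flat.*

These are proved in Sections S3 and S4. Together with Section 3.2, Theorem 8 shows that curved manifolds with exact embeddings of bounded dimension exist precisely when $d\ge3$.

The geodesics in Theorem 7 are plane curves in Minkowski space. Projective spaces also appear in the classification of immersions with planar geodesics into Riemannian space forms [18], and Blomstrom [5] studied such immersions into pseudo-Euclidean space. Our proof does not use those results.

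## 5 Discussion

Separate context vectors enlarge the class of recoverable metrics, but only by special algebraic manifolds, none of them complete. On a curved complete manifold, an embedding of fixed dimension cannot match the Varadhan limit on a growing dense vocabulary, whatever objective is used to train it.

Two questions remain open. Our results concern exact recovery of all pairs, and give no rates for approximate recovery. We have also not classified the incomplete examples with $d\ge3$ and $s_-\ge2$. These go beyond products of the cones above. The cone over a round sphere of any integer radius has finite rank locally, because $\cos k\vartheta$ is a polynomial in $\cos\vartheta$.

# Supplement

## S1 Finite rank and algebraicity

Let $V$ be a finite dimensional real vector space with a nondegenerate quadratic form $Q(z)=\langle z,z\rangle$. A map $F:U\to V$ is a *model* of $U$ if its image affinely spans $V$ and $Q(F(x)-F(y))=\rho(x,y)^2$. The signature of $Q$ is then $(s_+(U),s_-(U))$. Two models of the same set have the same Gram matrices, so they differ by a unique affine isometry.

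**Theorem S1.1** (Existence of an algebraic model). *Let $U$ be convex with $q=q(U)<\infty$. Then $U$ has a model with $\dim V\le\binom{d+2^q}{d}-1$. The map $F$ is a smooth isometric embedding with the following properties.*

1. *Each unit speed geodesic is mapped analytically onto an arc of an algebraic curve. Moreover $F(\gamma(s))=F(\gamma(0))+s\gamma'(0)+\nu(s)$, where $\nu$ takes values in a totally null subspace orthogonal to $T_{\gamma(0)}M$.*
2. *There is a real algebraic set $Z\supset F(U)$ such that, near each point of $F(U)$, both sets equal the zero set of $\dim V-d$ polynomials with independent differentials.*

*Proof.* **The ambient space:** Consider the finitely supported distributions on $U$ which annihilate constants, with the bilinear form $\langle\mu,\mu'\rangle=-\frac12(\mu\otimes\mu')(\rho^2)$. Let $V$ be the quotient by the radical. Derivatives are limits of finite differences, so the positive and negative indices of $V$ are $s_\pm(U)$. Hence totally null subspaces have dimension at most $q$.

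Fix $o\in U$ and put $F(x)=\delta_x-\delta_o$. Then $Q(F(x)-F(y))=\rho(x,y)^2$. For $c\in V$, the function $f_c=\langle F,c\rangle$ is smooth and satisfies $\mu(f_c)=\langle\mu,c\rangle$. It is therefore constant only when $c=0$.

Tangent vectors are distributions, and the form restricts to $g$ on $T_xM$. Let $P_x$ be the orthogonal projection onto $T_xM$. The first variation formula gives

$$P_x(F(y)-F(x))=\exp_x^{-1}y.\tag{S1}$$

It follows that each quadratic polynomial $\Phi_x(z)=Q\big((1-P_x)(z-F(x))\big)$ vanishes on $F(U)$.

**Geodesics:** Let $\gamma$ have unit speed, with $\gamma(0)=y$ and $\gamma'(0)=v$. By (S1), $F(\gamma(s))=F(y)+sv+\nu(s)$ with $\nu(s)\perp T_yM$. Since $\gamma$ minimizes, $Q(\nu(s)-\nu(t))=0$ for all $s,t$. As $\nu(0)=0$, the span $N_\gamma$ of the $\nu(s)$ is totally null, and so has dimension $k\le q$. Pairing with elements of $V$ shows that $\nu$ is a smooth curve in $N_\gamma$, with $\gamma'(s)=v+\nu'(s)$.

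By (S1), the differential of $\Phi_{\gamma(s)}$ at $F(y)$ is $2\langle s\nu'(s)-\nu(s),\cdot\rangle$. The vectors $s\nu'(s)-\nu(s)$ span $N_\gamma$, because a smooth scalar function with $sf'=f$ and $f'(0)=0$ vanishes.

Suppose that $w$ lies in the kernel of $d\Phi_x|_{F(y)}$ for every $x$. Then $w\perp N_\gamma$ for every geodesic through $y$. Thus $(1-P_y)w$ is orthogonal to every $F(x)-F(y)$, and must vanish. We have shown that

$$\bigcap_{x\in U}\ker d\Phi_x|_{F(y)}=T_yM.\tag{S2}$$

**The dimension bound:** By (S2), we can choose $k$ of the $\Phi_x$ whose restrictions to the $(k+1)$-dimensional affine space $F(y)+\mathbb Rv+N_\gamma$ have independent differentials at $F(y)$. Near $F(y)$ they cut out the curve $F\circ\gamma$. Since $s$ is an affine coordinate on this space, the curve is analytic in $s$ near $0$. The same argument applies at every point of $\gamma$.

Bézout's inequality states that an isolated solution of $k+1$ polynomial equations in $\mathbb C^{k+1}$ has multiplicity at most the product of their degrees [10, §12.3]. So an affine function either vanishes along all of $F\circ\gamma$, or vanishes at $s=0$ to order at most $2^k$.

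Consequently, if all derivatives of $f_c$ of orders $1,\dots,2^q$ vanish at $y$, then $f_c$ is constant along every geodesic through $y$, and $c=0$. Counting these derivatives bounds $\dim V$.

Finally, let $Z$ be the common zero set of the $\Phi_x$. Property 2 follows from (S2) and the implicit function theorem. □

In particular, $F(U)$ and its metric are real analytic. Therefore the restriction of $F$ to any nonempty open subset still spans $V$, and is a model of that subset.

**Corollary S1.2** (Continuation). *Let $M$ be complete and simply connected, and suppose that each point has a neighborhood with finite $q$. Then $M$ is convex and has a model.*

*Proof.* By uniqueness, germs of models can be continued along paths. Simple connectivity gives a map $F:M\to V$ which is a model near each point. For any unit speed geodesic, $Q(F(\gamma(s))-F(\gamma(t)))-(s-t)^2$ is analytic in $(s,t)$ and vanishes near the diagonal, hence everywhere. Applying this to minimizing geodesics shows that $F$ is a model and that $\rho^2$ is smooth. Applying it to the remaining geodesics shows that they minimize too. □

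## S2 Rigidity of complete manifolds

We use the standard closure properties of semialgebraic sets and the following two facts [6].

- **(A1)** A bounded semialgebraic function of $r$ converges as $r\to\infty$, with error $O(r^{-\varepsilon})$ for some $\varepsilon>0$.
- **(A2)** On a semialgebraic $C^1$ submanifold of a finite dimensional normed space, the distance from $x/\|x\|$ to the tangent space at $x$ tends to zero as $x\to\infty$.

Fact (A2) follows from curve selection, since position and velocity have the same limiting direction along an unbounded semialgebraic curve. We also use the Blaschke theorem for spheres, due to Green, Berger, Kazdan, Weinstein and Yang [4, 21].

- **(B)** A Riemannian manifold diffeomorphic to a sphere, with injectivity radius and diameter both equal to $\pi$, is isometric to the unit sphere.

We prove the first assertion of Theorem 5 by induction on $d$. It is trivial for $d=1$, so let $d\ge2$. By Corollary S1.2 we may pass to the universal cover and assume that $M$ is complete and convex, with a model $F$ satisfying $F(o)=0$. In particular $\exp_o$ is a diffeomorphism.

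### S2.1 Busemann functions and an elliptic system

Let $\mathcal E$ be the finite dimensional space spanned by the functions $f_c$ and $Q\circ F$. Its elements are analytic and vanish at $o$. Define

$$\Sigma=\{\xi\in\mathcal E:|\nabla\xi|\equiv1\},\qquad L=\operatorname{span}\Sigma,\qquad\|z\|=\max_{\xi\in\Sigma}\xi(z)\quad(z\in L^*).$$

The set $\Sigma$ is compact, symmetric and real algebraic.

**Lemma S2.1** (Busemann embedding). *Evaluation is a smooth distance-preserving embedding of $M$ in $(L^*,\|\cdot\|)$, with closed semialgebraic image.*

*Proof.* For a unit speed geodesic $\gamma$, the functions $(\rho(o,\gamma(s))^2-\rho(\cdot,\gamma(s))^2)/(2s)$ belong to $\mathcal E$. As $s\to\infty$, they converge pointwise to a Busemann function which increases at unit speed along $\gamma$. The convergence is smooth because $\mathcal E$ is finite dimensional, so the limit lies in $\Sigma$. Since every element of $\Sigma$ is 1-Lipschitz, evaluation preserves distances and the lengths of tangent vectors.

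The set $F(M)$ is open in $Z$, and it is closed by completeness. It is thus a connected component of $Z$, and is semialgebraic. Evaluation is polynomial in $F$, so its image is semialgebraic as well. The image is closed by completeness. □

From now on $M\subset L^*$ and $o=0$. Let $\Pi$ be any limit of tangent planes of $M$. The norm is Euclidean on $\Pi$, so we identify $\Pi$ with $\mathbb R^d$. Each $\xi\in\Sigma$ restricts to a unit covector $\theta(\xi)\in S^{d-1}$. By the definition of the norm, $\theta$ is onto.

Let $\Sigma_\Pi$ be the union of those irreducible components of $\Sigma$ which $\theta$ does not map into a linear hyperplane. Its image under $\theta$ is compact and contains the complement of finitely many great subspheres. So this image is still all of $S^{d-1}$.

Choose a basis $X^1,\dots,X^d,W^1,\dots,W^l$ of $\operatorname{span}\Sigma_\Pi$ such that $X$ gives the standard coordinates on $\Pi$ and $W$ vanishes on $\Pi$. Write elements of $\Sigma_\Pi$ as $\xi=\theta\cdot X+\zeta\cdot W$.

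**Lemma S2.2** (Ellipticity). *There are analytic maps $G$ and $\mathcal F$, defined on small $l\times d$ matrices and with finite dimensional targets, such that $G(0)=I$, $\mathcal F(0)=0$, and the following hold.*

1. *Suppose that $X$ is a chart on part of a translated and dilated copy of $M$, where $W=w(X)$ with $Dw$ small. Then $g^{-1}=G(Dw)$ and $\mathcal F(Dw)=0$.*
2. *The linear map $\mathcal A=D\mathcal F(0)$ satisfies $\mathcal A(a\otimes k)\ne0$ for all nonzero $a\in\mathbb R^l$ and $k\in\mathbb R^d$.*

*Proof.* With $P=Dw$, the inverse metric $G$ satisfies

$$G(\theta+P^T\zeta,\theta+P^T\zeta)-1=0\qquad\text{for all }\xi\in\Sigma_\Pi.\tag{S3}$$

Choose elements of $\Sigma_\Pi$ whose matrices $\theta\theta^T$ form a basis of the symmetric matrices. For small $P$, their equations determine $G=G(P)$ analytically. Let $\mathcal F(P)$ be the left side of (S3) with this $G$, regarded as a polynomial function of degree at most two on $\Sigma_\Pi$. This proves the first claim.

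If $\mathcal A(a\otimes k)=0$ with $k\neq0$, then $H(\theta,\theta)+2(a\cdot\zeta)(k\cdot\theta)=0$ on $\Sigma_\Pi$ for some quadratic form $H$. As $\theta$ is onto, $H$ vanishes on $k^\perp$. Hence $H(\theta,\theta)=2(k\cdot\theta)(e\cdot\theta)$ for some vector $e$, and

$$(k\cdot\theta)(e\cdot\theta+a\cdot\zeta)=0\quad\text{on }\Sigma_\Pi.$$

The first factor does not vanish identically on any irreducible component. So the second factor vanishes on $\Sigma_\Pi$, and therefore on its span. This forces $a=0$. □

Suppose that translated and dilated copies $M_i$ of $M$ converge locally in the Hausdorff sense to a closed set $M_\infty$. With the norm distance, $M_\infty$ is a complete geodesic space. Its squared distance matrices have bounded rank, being limits of such matrices.

**Lemma S2.3** (Smooth convergence). *Suppose that the curvatures of the $M_i$ are uniformly bounded in a neighborhood of $x\in M_\infty$. Then near $x$, the set $M_\infty$ is a $C^{1,1}$ submanifold and the convergence is $C^1$. In the coordinates $X$ associated with $\Pi=T_xM_\infty$, the functions $w_i$ and the metrics converge in $C^\infty$.*

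*Proof.* Let $\xi\in\Sigma$, and let $y^\pm$ be the points at distance $\delta$ on either side of $y$ along a gradient line of $\xi$. Then

$$\delta-\rho(\cdot,y^+)\le\xi-\xi(y)\le\rho(\cdot,y^-)-\delta,$$

with equality at $y$. Hessian comparison therefore bounds $\operatorname{Hess}\xi$ uniformly near $x$. Thus the $M_i$ have bounded second fundamental forms with respect to a fixed Euclidean structure on $L^*$. Intrinsic and ambient distances agree, so near $x$ each $M_i$ is a single graph with a uniform $C^2$ bound. This gives the first claim.

On a smaller neighborhood $Dw_i$ is small, and $\operatorname{div}\mathcal A^*\mathcal F(Dw_i)=0$. Expanded, this is a second order system for $w_i$ with uniformly Lipschitz coefficients. At $Dw=0$, the quadratic form of its symbol is $|\mathcal A(a\otimes k)|^2\ge c|a|^2|k|^2$. The Legendre–Hadamard condition therefore holds uniformly. Interior Schauder estimates [11, Ch. 5] bound all derivatives of $w_i$, and hence all derivatives of $G(Dw_i)$. □

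The transition maps between these charts on $M_\infty$ are isometries of smooth metrics, so they are smooth by the Myers–Steenrod theorem. The coordinates $X$ are linear on $L^*$. Hence a constant or radial vector field which is tangent to $M_\infty$ is smooth in these charts.

### S2.2 The cone at infinity

**Lemma S2.4** (Curvature decay). *The curvature tensor of $M$ satisfies $|R|(x)\le C\|x\|^{-2}$.*

*Proof.* Otherwise there are $y_i\to\infty$ with $\|y_i\|^2|R|(y_i)\to\infty$. Let $x_i$ maximize $(\|y_i\|/2-\rho(x,y_i))\,|R|(x)^{1/2}$, and put $\lambda_i=|R|(x_i)^{1/2}$. Then $\|x_i\|\to\infty$ and $\lambda_i\|x_i\|\to\infty$. The copies $\lambda_i(M-x_i)$ have $|R|=1$ at the origin, and $|R|\le4$ on balls whose radii tend to infinity. By Lemma S2.3, a subsequence converges to a complete smooth manifold $M_\infty$ with $|R|(0)=1$.

We may assume that $x_i/\|x_i\|\to e$. Points within $O(1/\lambda_i)$ of $x_i$ have the same limiting direction, so (A2) shows that $e$ is tangent to $M_\infty$ everywhere. Translations along $e$ thus preserve $M_\infty$, and $e$ is a unit Killing field.

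Choose $\xi\in\Sigma$ with $\xi(e)=1$. Then $e=\nabla\xi$ on $M_\infty$. A Killing field which is a gradient is parallel, so $M_\infty=\mathbb R\times M'$ with $M'=M_\infty\cap\{\xi=0\}$. The manifold $M'$ is complete and $q(M')<\infty$. By induction it is flat, which contradicts $|R|(0)=1$. □

**Lemma S2.5** (The limit is a plane). *As $\lambda\to\infty$, the sets $M/\lambda$ converge to a $d$-dimensional linear subspace $\Pi$.*

*Proof.* Applying (A1) to $\operatorname{dist}(z,M/\lambda)$ for each $z$ shows that a limit $M_\infty$ exists. By Lemmas S2.3 and S2.4, it is a smooth Riemannian manifold away from $0$. By (A2) the radial field $Y$ is tangent to it, so dilations act on it as homotheties.

The function $r=\|z\|=|Y|$ is smooth away from $0$, is 1-Lipschitz, and satisfies $Yr=r$. Hence $\nabla r=Y/r$, and $M_\infty$ is the metric cone over the closed manifold $\Lambda=\{r=1\}$.

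The comparison argument of Lemma S2.3 also bounds $\operatorname{Hess}r$ near the unit geodesic spheres of $M/\lambda$. These spheres therefore converge to $\Lambda$ in $C^1$. So $\Lambda$ is diffeomorphic to $S^{d-1}$.

By the law of cosines, the kernel $K=\cos\min(\rho_\Lambda,\pi)$ has finite rank. Fix $y_0\in\Lambda$. The points $y$ which lie outside the cut locus of $y_0$ and are not at distance $\pi$ from it form a dense set. For these $y$, the function $K(\cdot,y)$ is smooth near $y_0$. The span of these functions is finite dimensional, hence closed, so it contains every $K(\cdot,y)$. Since $y_0$ was arbitrary, every $K(\cdot,y)$ is smooth on all of $\Lambda$.

The function $\cos\min(s,\pi)$ is not $C^2$ at $s=\pi$, so $\Lambda$ has diameter at most $\pi$. The distance from any point is smooth wherever it lies in $(0,\pi)$, so the injectivity radius is at least $\pi$. By (B), which is immediate for circles, $\Lambda$ is the unit sphere. Thus $M_\infty$ is isometric to $\mathbb R^d$.

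Each $\xi\in\Sigma$ increases at unit speed along a complete line in $M_\infty$, obtained as a limit of its rescaled gradient line through $o$. A 1-Lipschitz function on $\mathbb R^d$ with this property is affine, because it lies between the two Busemann functions of the line. Hence the isometry $\mathbb R^d\to M_\infty\subset L^*$ is affine, and its image is a linear subspace. □

### S2.3 Flatness from infinity

**Lemma S2.6.** *The manifold $M$ is flat.*

*Proof.* Take $\Sigma_\Pi$, $X$ and $W$ for the plane of Lemma S2.5. Lemma S2.3 applies at every point of $\Pi\setminus\{0\}$. So outside a compact set, $X$ is a chart onto the exterior of a ball in $\mathbb R^d$, and $W=w(X)$ with $|Dw|+|x||D^2w|\to0$. Since $w$ is semialgebraic, (A1) improves this to

$$|Dw|+|x||D^2w|=O(|x|^{-\varepsilon}).\tag{S4}$$

**Square integrability:** Extend $w$ smoothly to $\mathbb R^d$. By (S4), $Dw\in L^p$ when $p$ is a large power of two. By Lemma S2.2, the map $\mathcal A_k:a\mapsto\mathcal A(a\otimes k)$ is injective for $k\ne0$. The Fourier multiplier

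$$f\mapsto\big((\mathcal A_k^*\mathcal A_k)^{-1}\mathcal A_k^*f\big)\otimes k$$

is smooth away from the origin and homogeneous of degree zero. By Mikhlin's theorem, it defines an operator $T$ bounded on every $L^p$ with $1<p<\infty$. The identity $Dw=T\mathcal ADw$ holds for test functions, and by density for all gradients in $L^p$.

Outside a compact set, $\mathcal F(Dw)=0$ gives $|\mathcal ADw|\le C|Dw|^2$. Hence $Dw\in L^p$ implies $Dw\in L^{p/2}$ whenever $p\ge4$. Iterating gives $Dw\in L^2$.

**Parametrizing $\Sigma_\Pi$:** Let $\xi,\xi'\in\Sigma_\Pi$ have directions $\theta,\theta'$ close to a fixed $\theta_0$. The function $f=\xi-\xi'$ is constant along the flow of $Y=\nabla\xi+\nabla\xi'$. On a distant half-space $\Omega=\{\theta_0\cdot x>r_0\}$, we have $Y\cdot\theta_0\ge1$ and $|DY|\le C|x|^{-1-\varepsilon}$, uniformly in $\xi,\xi'$.

Along a trajectory, $(Df)'=-Df\,DY$ and $Df\to\theta-\theta'$. Grönwall's inequality gives $\sup_\Omega|Df|\le C|\theta-\theta'|$. By analyticity, the left side defines a norm on $\operatorname{span}\Sigma_\Pi$. So $\theta:\Sigma_\Pi\to S^{d-1}$ has a Lipschitz inverse, which we write as

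$$b_\theta=\theta\cdot X+\zeta(\theta)\cdot W.$$

After adding linear combinations of the $W^j$ to $X$, we may assume that each component of $\zeta$ is orthogonal to the linear functions in $L^2(S^{d-1})$. The preceding estimates hold for this choice of $X$ as well.

**A pointwise inequality:** Let $\mathbb E$ denote the average over $\theta\in S^{d-1}$. Orthogonality gives

$$1=\mathbb E|db_\theta|^2\ge\frac1d\sum_j|dX^j|^2 .$$

Orient $M$ so that $\det dX>0$ near infinity. By the inequality of arithmetic and geometric means, $\det dX\le1$, with equality only where $dX$ is an isometry.

**A volume identity:** The map $\theta\mapsto db_\theta(x)$ into the unit cotangent sphere has degree one for distant $x$, and hence for all $x$. With $\partial_1,\dots,\partial_{d-1}$ an oriented orthonormal frame on the sphere, the degree formula reads

$$\mathrm{vol}_g=\mathbb E\big[db_\theta\wedge\partial_1db_\theta\wedge\dots\wedge\partial_{d-1}db_\theta\big].$$

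Expand the right side in powers of $dW$. The term of order zero is $dX^1\wedge\dots\wedge dX^d$.

For Lipschitz $\eta:S^{d-1}\to\mathbb R^d$, the derivative of $\mathbb E\det(\varphi,\partial_1\varphi,\dots,\partial_{d-1}\varphi)$ at $\varphi=\theta$ in the direction $\eta$ is

$$\mathbb E[\eta\cdot\theta+\operatorname{div}_{S^{d-1}}\eta]=d\,\mathbb E[\eta\cdot\theta].$$

By our normalization of $\zeta$, the term of order one therefore vanishes whenever the covectors $dX^j$ are independent. This is a polynomial identity in the covectors, so it always vanishes. We obtain

$$(1-\det dX)\,\mathrm{vol}_g=\sum_{j,k}dW^j\wedge dW^k\wedge\beta_{jk}.$$

Each $\beta_{jk}$ is a constant linear combination of wedge products of $dX$ and $dW$, and so is closed and bounded.

Let $\chi_r\ge0$ be a cutoff which falls from $1$ to $0$ across the annulus $\Omega_r=\{r<|X|<2r\}$, with $|d\chi_r|\le C/r$. Let $\bar W$ be the mean of $W$ on $\Omega_r$. Stokes' theorem and the Poincaré inequality give

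$$\int\chi_r(1-\det dX)\,\mathrm{vol}_g\le\frac Cr\|W-\bar W\|_{L^2(\Omega_r)}\|dW\|_{L^2(\Omega_r)}\le C\|dW\|^2_{L^2(\Omega_r)}\to0 .$$

The integrand is nonnegative. Thus $\det dX\equiv1$, and $X$ is a local isometry. □

*Proof of Theorem 5.* Lemma S2.6 completes the induction for the first assertion. Now let $q(M)<\infty$, so that $M$ is flat, and suppose that $M$ is not simply connected.

By the soul theorem [8], $M$ deformation retracts onto a compact totally convex submanifold. A shortest noncontractible loop in that submanifold is a circle embedded with its own distances. After scaling its length to $2\pi$,

$$-\tfrac12\rho(s,t)^2=-\frac{\pi^2}6+2\sum_{j\ge1}\frac{(-1)^{j+1}}{j^2}\cos j(s-t).$$

Infinitely many coefficients have each sign, so $q(M)=\infty$. This is a contradiction. □

## S3 Classification with one untied dimension

Sufficiency in Theorem 7 follows from Lemma 3. For necessity, let $F:U\to V$ be the model of Theorem S1.1, and let $h$ be its second fundamental form. If $U$ is flat, uniqueness of local models gives $V=\mathbb R^d$, and we are done. So assume that $U$ is not flat.

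By Theorem S1.1, each $h(v,v)$ is null. As $h\not\equiv0$, the space $V$ is Lorentzian. Polarization gives $Q(h(v,w))=-\frac12\langle h(v,v),h(w,w)\rangle$. Writing $R_v=R(\cdot,v)v$, the Gauss equation becomes

$$\langle R_vw,w\rangle=\tfrac32\langle h(v,v),h(w,w)\rangle.\tag{S5}$$

**Lemma S3.1** (Jacobi operators). *Along a unit speed geodesic with $h(\gamma',\gamma')\ne0$, there is a function $a(s)$ such that*

$$h(\gamma',\gamma')'=3a\,h(\gamma',\gamma'),\qquad R_{\gamma'}'=4aR_{\gamma'},\qquad R_{\gamma'}^2=\tfrac34(a'-a^2)R_{\gamma'}.\tag{S6}$$

*Proof.* Totally null subspaces have dimension at most one, so $\nu(s)=\phi(s)\nu_0$ for a fixed null vector $\nu_0$. Then $h(\gamma',\gamma')=\phi''\nu_0$, and the first identity holds with $a=\phi'''/(3\phi'')$.

Let $A(s)$ be the matrix of $\langle h,\nu_0\rangle$ in a parallel frame. By (S5), $R_{\gamma'}=\frac32\phi''A$. Put $\sigma=t-s$ and $\psi=\phi(t)-\phi(s)-\sigma\phi'(s)$. The Hessian at $\gamma(s)$ of

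$$\tfrac12\rho(\cdot,\gamma(t))^2=\tfrac12Q(F-F(\gamma(t)))$$

is $S=I-\psi A$. It obeys the Riccati equation $-\sigma\,\partial_sS+S^2-S+\sigma^2R_{\gamma'}=0$. Since $\partial_s\psi=-\sigma\phi''(s)$, this reduces to

$$\psi A^2+\sigma A'+\Big(\frac{\sigma^2\phi''}{2\psi}-1\Big)A=0 .$$

Taylor expansion gives $\psi=\frac12\phi''\sigma^2\big(1+a\sigma+\frac14(a'+3a^2)\sigma^2+\cdots\big)$. The coefficients of $\sigma$ and $\sigma^2$ in the equation yield $A'=aA$ and $\phi''A^2=\frac12(a'-a^2)A$. These imply the other two identities. □

Let $\mu$ be the largest rank of $R_v$ on $TU$. By analyticity it is attained on a dense set. Define $\lambda(v)=\operatorname{Ric}(v,v)/\mu$. By (S6) and continuity, $R_v^2=\lambda(v)R_v$ for every $v$. Moreover $\lambda(\gamma')=\frac34(a'-a^2)$ wherever $R_{\gamma'}\neq0$.

**Lemma S3.2** (Pointwise structure). *At a point where $R\neq0$, all sectional curvatures are nonpositive. There are $r>0$ and a subspace $E$ of dimension at least two such that $\ker h=E^\perp$ and $\lambda(v)=-\frac3{4r^2}|v_E|^2$, where $v_E$ is the projection of $v$ to $E$.*

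*Proof.* Let $h_0$ be the component of $h$ along a timelike vector. Since $h(v,v)$ is null, it vanishes whenever $h_0(v,v)$ does. If $h_0$ were indefinite, every component of $h$ would vanish on its null cone and so be a multiple of $h_0$. Then $h$ would take values in a null line, giving $R=0$. So $h_0$ is semidefinite. All vectors $h(v,v)$ lie in one half of the light cone, and (S5) is nonpositive.

Let $E$ be the eigenspace of the quadratic form $\lambda$ for its smallest eigenvalue, which we write as $-3/(4r^2)$. For unit vectors $v\in E$ and $w\in\operatorname{im}R_v$,

$$\lambda(w)\le\langle R_wv,v\rangle=\langle R_vw,w\rangle=\lambda(v).$$

Thus $0\ne\operatorname{im}R_v\subset E\cap v^\perp$, and in particular $\dim E\ge2$.

Now let $w\perp E$. By (S5), $h(w,w)\perp h(v,v)$ for every $v\in E$. Orthogonal null vectors in Minkowski space are parallel. If $h(w,w)$ were nonzero, all $h(v,v)$ with $v\in E$ would be parallel, and all planes in $E$ would have zero curvature. This contradicts the previous paragraph, so $h(w,w)=0$.

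For any $v$, the vector $h(v,w)$ is then null. Its timelike component vanishes because $h_0$ is semidefinite. Hence $w\in\ker h$. The formula for $\lambda$ follows, and it shows that $\ker h$ is no larger than $E^\perp$. □

*Proof of Theorem 7.* Work on a small open set where $R\neq0$ and $\dim E$ is constant. There $E$ and $r$ are smooth. Write $g_E(x,y)=g(x_E,y_E)$.

**The function $a$ is linear:** Extend $a$ homogeneously of degree one to vectors with $\lambda(v)\neq0$. By (S6), $(\nabla_vR)(\cdot,v)v=4a(v)R_v$. Taking traces gives $a=p/\lambda$ for a cubic form $p$. So $\lambda$ divides every entry of $p(v)R_v$.

The form $\lambda$ is semidefinite of rank at least two, and thus irreducible over $\mathbb R$. It cannot divide all entries of $R_v$, since the quotient would be a nonzero constant matrix annihilating every $v$. Hence $\lambda$ divides $p$, and $a(v)=\alpha(v)$ for a smooth one-form $\alpha$. Split it as $\alpha=\alpha_E+\alpha_\perp$ along $E\oplus E^\perp$.

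**Structure equations:** The Codazzi equation says that $\nabla h$ is symmetric. The first identity in (S6) therefore polarizes to

$$(\nabla_xh)(y,z)=\alpha(x)h(y,z)+\alpha(y)h(x,z)+\alpha(z)h(x,y).\tag{S7}$$

For a section $y$ of $\ker h$, this gives $(\nabla_xy)_E=-\alpha(y)x_E$. Equivalently, for all $x,y,z$,

$$(\nabla_xg_E)(y,z)=\alpha_\perp(y)g_E(x,z)+\alpha_\perp(z)g_E(x,y).\tag{S8}$$

The trace of the second identity in (S6) is $\lambda(\gamma')'=4\alpha(\gamma')\lambda(\gamma')$. Combine this with (S8), and use the third identity in (S6) for the symmetric part of $\nabla\alpha$. For some two-form $\omega$, we obtain

$$-d\log r=\alpha+\alpha_E,\qquad\nabla\alpha=\alpha\otimes\alpha-r^{-2}g_E+\omega.\tag{S9}$$

From (S8) and (S9),

$$(\nabla_x\alpha_E)(y)=(|\alpha_\perp|^2-r^{-2})g_E(x,y)+\alpha_E(x)\alpha_\perp(y)+\alpha(x)\alpha_E(y)+\omega(x,y_E).$$

Apart from the last term, the right side is symmetric in $x,y$. Since $\alpha+\alpha_E$ is closed,

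$$2\omega(x,y)+\omega(x,y_E)+\omega(x_E,y)=0.$$

Taking each of $x,y$ in $E$ or in $E^\perp$ shows that $\omega=0$.

Differentiate the second equation in (S9) and apply the Ricci identity. For $x,y\in E$, the contribution of $\nabla g_E$ is symmetric in $x,y$ and cancels, while $d(r^{-2})(x)=4r^{-2}\alpha(x)$. What remains is

$$R(x,y)\alpha^\sharp=3r^{-2}\big(\alpha(y)x-\alpha(x)y\big).$$

The curvature tensor annihilates $E^\perp$. So if $\alpha_E\ne0$, a plane in $E$ containing $\alpha_E^\sharp$ has curvature $3/r^2>0$, contrary to Lemma S3.2. Thus $\alpha_E=0$.

**The cone:** Now (S9) gives $\alpha=-dr/r$, $\nabla r\perp E$ and $\operatorname{Hess}r=g_E/r$. Applying $(\nabla_xy)_E=-\alpha(y)x_E$ to $y=\nabla r$ gives $|\nabla r|=1$. By (S8), the orthogonal projection

$$g_E+dr^2=\operatorname{Hess}(r^2/2)$$

is parallel. The local de Rham theorem splits off its kernel as a flat factor $\mathbb R^k$. On the other factor, $\operatorname{Hess}(r^2/2)=g$ and $|\nabla r|=1$. That factor is therefore locally a cone $dr^2+r^2g_\Lambda$, with $T\Lambda=E$.

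By (S7), $\nabla h$ vanishes when all its arguments lie in $E$. By the Gauss equation, so does $\nabla R$. At $r=1$, the curvature tensor of $\Lambda$ is $R$ plus the tensor of constant curvature one. Hence $\Lambda$ is locally symmetric. Its sectional curvatures lie in $[1/4,1]$, and $1/4$ is attained.

By Cartan's classification, a locally symmetric space of positive curvature is locally a round sphere or a projective space with a standard metric [4, Ch. 3]. The minimum curvature fixes the scale. So $\Lambda$ is locally one of the spaces $\mathbb{KP}^m$ of Section 3.

**Extension to $U$:** Put $\mathcal C=\mathbb R^k\times\mathcal C(\mathbb{KP}^m)$. By uniqueness of models, we may place $\mathcal C$ in $V$ so that it shares an open subset with $F(U)$. Since $\mathcal C$ is connected and analytic, its closure lies in $Z$.

At a point of $\mathbb R^k\times\{0\}$, the rays in this closure span $V$, and $\dim V>d$. So $Z$ is not a $d$-dimensional submanifold there, and $F(U)$ avoids these points. Thus $F(U)\cap\mathcal C$ is closed in $F(U)$. It is also open, by property 2 of Theorem S1.1. Hence $F(U)$ is an open subset of $\mathcal C$. □

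## S4 Surfaces

*Proof of Theorem 8.* By Theorem S1.1, the complex Zariski closure of $F(U)$ is an irreducible surface which is smooth along $F(U)$. Let $\mathcal X$ be a smooth projective surface containing its smooth locus as a Zariski open set. For distinct $x,y\in U$, the Zariski closure of the geodesic through them is an irreducible curve $\Gamma_{xy}\subset\mathcal X$.

**Pencils of geodesics:** By (S1), the two components of $\exp_x^{-1}$ are affine functions on $V$. Their ratio is a rational map $\pi_x$ from $\mathcal X$ to $\mathbb P^1$, constant on each geodesic through $x$.

These two functions are local coordinates at $x$. After resolving the indeterminacy of $\pi_x$, the exceptional curve over $x$ is therefore a section. By Stein factorization the fibers are connected. By generic smoothness, all but finitely many of them are smooth, and hence reduced and irreducible. So apart from finitely many directions at $x$, the curve $\Gamma_{xy}$ is an entire member of the pencil of divisors defined by $\pi_x$.

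The surface $\mathcal X$ and the form $Q$ are defined over a countable field $\Bbbk$, and the exceptional directions at $x$ are algebraic over $\Bbbk(x)$. Almost every tuple of points of $U$ is generic over $\Bbbk$. For a generic pair, the direction from either point to the other is transcendental over the field generated by the first point. Thus $\Gamma_{xy}$ belongs to the pencils of both $x$ and $y$.

**Straightening the geodesics:** Fix a generic triangle $x_1,x_2,x_3$. Any two of its sides span the pencil at their common vertex. So the three sides are linearly equivalent, and they span a linear system $\mathcal N$ containing the three pencils. For a further generic point $y$, the pencil of $y$ is spanned by $\Gamma_{yx_1}$ and $\Gamma_{yx_2}$. It too lies in $\mathcal N$.

Choose real coordinates on the target lines so that $\pi_{x_1}$ has divisor $\Gamma_{x_1x_3}-\Gamma_{x_1x_2}$ and $\pi_{x_2}$ has divisor $\Gamma_{x_2x_3}-\Gamma_{x_1x_2}$. The two sides through $x_3$ are transverse, so $(\pi_{x_1},\pi_{x_2})$ is a chart near $x_3$. In this chart, members of $\mathcal N$ have equations

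$$c_0+c_1\pi_{x_1}+c_2\pi_{x_2}=0.$$

Hence the geodesics through almost every point are straight lines in the chart. By continuity, all geodesics are.

Beltrami's theorem states that a surface with such a chart has constant curvature $\kappa$ there. If $\kappa\ne0$, the transverse eigenvalue of $\operatorname{Hess}(\rho(\cdot,y)^2/2)$ is $\sqrt\kappa\,\rho\cot(\sqrt\kappa\,\rho)$, which is a transcendental function of $\rho$. But the surface and its geodesics are algebraic and $\rho^2$ is a polynomial, so this eigenvalue is an algebraic function of $\rho$. Therefore $\kappa=0$ near $x_3$. By analyticity, $U$ is flat. □
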